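\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\DX}{D_{\mathcal X}}
\newcommand{\DY}{D_{\mathcal Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hG}{\widehat G}
\newcommand{\hg}{\widehat g}
\newcommand{\hmm}{\widehat m}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\subG}{subG}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Oracle Inequality for Learning\\ Green's Functions in Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
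\maketitle

\begin{abstract}
We give a short, self-contained proof of the oracle inequality of Stepaniants (2023) for the estimation of a Green's function in a reproducing kernel Hilbert space (RKHS) from noisy input-output pairs. Completing a square in each eigencoordinate bounds the penalized excess risk by a single random number times one plus the penalty, so that the penalty absorbs the error. This random number is a weighted sum of squared deviations of real sample means, and we control it with the inequalities of Jensen and Markov. The proof uses no bias-variance decomposition, no comparison of empirical and population inverse operators, and no concentration theorem for vectors or operators. It covers unbounded subgaussian inputs, misspecified models, every sample size, and every constant in the choice of the regularization parameter.
\end{abstract}

\noindent\textbf{Keywords:} Green's functions, reproducing kernel Hilbert spaces, functional linear regression, oracle inequalities, effective dimension

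\section{Introduction}

A linear partial differential equation can be solved for every forcing once its Green's function is known. Learning this function from measurements is therefore a basic task in data-driven modeling. To fix ideas, suppose that a boundary value problem $\mathcal Pu=f$ is solved by
\[
u(y)=\int_{\DX}G(x,y)f(x)\ud x ,
\]
and that all we know about $\mathcal P$ is a list of $n$ random forcings together with their noisy responses. \citet{S23} estimates $G$ by least squares with an RKHS penalty. The main guarantee of that paper, in its Section~4.4, is an oracle inequality: if the relevant eigenvalues decay like $k^{-r}$, then with probability $1-\delta$ the prediction risk exceeds the best risk in the RKHS by at most a multiple of $n^{-r/(r+1)}\log(1/\delta)$. The inputs may be unbounded and the true solution map may be nonlinear. Our purpose is to prove this theorem by an elementary argument.

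Three earlier approaches are closest to ours. The first is linearization, which goes back to \citet{CO90} and \citet{YC10} and is the route taken by \citet{S23}. It introduces an auxiliary RKHS and two intermediate objects, the population ridge solution and a linearized estimator. It then bounds a bias, a linear term made of three parts, and a remainder.

The second approach, through integral operators, writes the estimator in terms of the inverse of the regularized empirical covariance and exchanges this inverse for its population counterpart \citep{CD07}. It was applied to functional regression by \citet{CY12} and \citet{L15}. Its most economical form known to us is the second order resolvent decomposition of \citet{LGZ17} and \citet{GLZ17}. To give bounds in high probability, this decomposition is combined with an error decomposition and with separate applications of a Bernstein inequality in Hilbert space to the covariance and to the noise. The third approach, due to \citet{MR22}, replaces concentration by exchangeability and operator convexity. It is short, but it gives a bound in expectation for bounded inputs and a well-specified model, so it does not yield the theorem considered here.

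We instead bound the excess risk by the population gradient at the estimator. This idea appears in stochastic optimization \citep{ZYJ17,FSS18}, and letting the penalty absorb a stochastic term is familiar from sparse and low-rank estimation \citep{KLT11}. The random quantity that we control also has a precedent. It is the weighted covariance deviation used by \citet{LGZ17}, in Hilbert--Schmidt norm and with one more column for the output, and \citet{L15} computes the mean of a similar quantity entry by entry. Our contribution is to observe that, in the right coordinates, these ideas make the rest of the usual analysis unnecessary. The resulting proof has four advantages:
\begin{enumerate}
\item It needs neither the population ridge solution nor a linearization, and it never inverts the empirical covariance.
\item One random variable, which does not involve the oracle, accounts for the noise, the misspecification and the randomness of the inputs.
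\item It imports no concentration inequality. The deepest fact used is the spectral theorem for compact operators, which is already needed to state the hypothesis.
\item It gives slightly more. The noise may depend on the input, the dependence on $\delta$ improves, and one form of the bound holds even when no oracle exists.
\end{enumerate}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:analysis} derives the oracle inequality. Section~\ref{sec:examples} illustrates its scope with two examples that play no part in the proof. The appendices contain the proofs of three short lemmas.

\subsection{Motivating Example}
The mechanism is visible when the input $F$ and the output $U$ are real numbers. Let $\gamma=\E F^2$ and $m=\E UF$, with sample versions $\widehat\gamma$ and $\hmm$. The ridge estimator solves $(\widehat\gamma+\lambda)\hg=\hmm$. Up to an additive constant, the penalized risk is $q(g)=(\gamma+\lambda)g^2-2mg$, and
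\[
q(\hg)-\min q=\frac{\big((\gamma+\lambda)\hg-m\big)^2}{\gamma+\lambda}
=\frac{\big((\gamma-\widehat\gamma)\hg-(m-\hmm)\big)^2}{\gamma+\lambda}
\le\frac{(\gamma-\widehat\gamma)^2+(m-\hmm)^2}{\gamma+\lambda}\,(1+\hg^{\,2}).
\]
If the last fraction is at most $\lambda$, the unknown term $\hg^{\,2}$ on the right cancels against the penalty inside $q(\hg)$. The general proof is this computation, summed over an eigenbasis.

\subsection{Definitions and Notation}
\begin{itemize}
\item The domains $\DX$ and $\DY$ are compact subsets of Euclidean spaces. Norms and inner products without a subscript are those of $L^2$. We write $G^T(f)=\int_{\DX}G(x,\cdot)f(x)\ud x$, and $\|G\|_{\rm op}$ for the norm of this operator.
\item For a centered random function $X$ and a positive semidefinite trace-class operator $\Gamma$, the notation $X\sim\subG(\Gamma)$ means that $\E e^{\ip{f,X}}\le e^{\ip{\Gamma f,f}/2}$ for all $f$. The definition in \citet{S23} allows a constant factor in the exponent, which we absorb into $\Gamma$.
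\item The symbol $\E_n$ denotes the average over the $n$ observations.
\end{itemize}

\section{Model and Estimator}\label{sec:model}
We work in the setting of \citet[Section~4]{S23}. The data $(F_i,U_i)$, $1\le i\le n$, are independent copies of a pair $(F,U)\in L^2(\DX)\times L^2(\DY)$ with
\[
U=\cT^*(F)+\eps .
\]
The input $F$ and the noise $\eps$ are centered, and $\Sigma_F$ is the covariance operator of $F$.

\begin{assumption}\label{as:subg}
We have $F\sim\subG(\Gamma_F)$ and $\eps\sim\subG(\Gamma_\eps)$, with $\Gamma_F\preceq\alpha\Sigma_F$ for some $\alpha>0$.
\end{assumption}

\begin{assumption}\label{as:growth}
There are $c,M\ge0$ such that $\|\cT^*(f)\|\le c+M\|f\|$ for all $f\in L^2(\DX)$.
\end{assumption}

Let $\cG$ be an RKHS on $\DX\times\DY$ with a continuous kernel $K$. It is separable, and with $\kappa=\int K(z,z)\ud z<\infty$ we have $\|G^T(f)\|\le\|G\|\|f\|\le\sqrt\kappa\,\|G\|_\cG\|f\|$. The penalty, the risk and the estimator are
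\[
J(G)=\|G\|_\cG^2,\qquad R(G)=\E\|U-G^T(F)\|^2,\qquad
\hG_\lambda=\argmin_{G\in\cG}\Big\{\E_n\|U-G^T(F)\|^2+\lambda J(G)\Big\}.
\]
An \emph{oracle} is any $G_\cG\in\argmin_{G\in\cG}R(G)$. As in the original theorem, it is assumed to exist in every statement that mentions it.

For $\lambda>0$ the objective defining $\hG_\lambda$ is a continuous and strongly convex quadratic. Its minimizer therefore exists, is unique, and satisfies
\begin{equation}\label{eq:normal}
\E_n\ip{\hG_\lambda^T(F)-U,\;H^T(F)}+\lambda\ip{\hG_\lambda,H}_\cG=0\qquad\text{for all }H\in\cG .
\end{equation}
In passing, the choice $H=K(\cdot,z)$ gives the representer formula of \citet[Section~2.2]{S23}, with coefficient functions $(U_i-\hG_\lambda^T(F_i))/(n\lambda)$.

\section{Error Analysis}\label{sec:analysis}
We choose coordinates in which the risk is diagonal, prove an inequality that holds for every sample, and then bound the one random coefficient in that inequality.

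\subsection{Eigenbasis of the Prediction Norm}
Define a positive semidefinite operator $S$ on $\cG$ by $\ip{SG,H}_\cG=\E\ip{G^T(F),H^T(F)}$. Every orthonormal basis $(e_k)_{k\ge1}$ of $\cG$ satisfies $\sum_ke_k(z)^2=K(z,z)$, so
\[
\Tr S=\sum_{k\ge1}\E\|e_k^T(F)\|^2\le\kappa\,\E\|F\|^2<\infty .
\]
Hence we may take the $e_k$ to be eigenvectors of $S$, with summable eigenvalues $\gamma_k\ge0$.

\begin{assumption}\label{as:decay}
There are $b>0$ and $r>\frac12$ such that $\gamma_k\le bk^{-r}$ for all $k\ge1$.
\end{assumption}

This is the decay assumption of \citet[Section~4.3]{S23}. The coefficients there are defined as $(\nu_k^{-1}-1)^{-1}$, where the $\nu_k$ are the eigenvalues of the form $\E\|G^T(F)\|^2$ relative to the form $\E\|G^T(F)\|^2+J(G)$. Since $\nu_k=\gamma_k/(1+\gamma_k)$, those coefficients are our $\gamma_k$.

We treat the output as one more coordinate. Put
\[
X_0=U,\qquad X_k=e_k^T(F)\quad(k\ge1),\qquad m_{jk}=\E\ip{X_j,X_k},\qquad\hmm_{jk}=\E_n\ip{X_j,X_k},
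\]
so that $m_{jk}=\gamma_k\mathbf 1_{\{j=k\}}$ for $j,k\ge1$. The sampling error is measured by
\begin{equation}\label{eq:Z}
Z_\lambda=\sum_{k\ge1}\sum_{j\ge0}\frac{(\hmm_{jk}-m_{jk})^2}{\gamma_k+\lambda}.
\end{equation}
This sum is nonincreasing in $\lambda$. It is finite because $(m_{jk})$ and $(\hmm_{jk})$ are Gram matrices with finite trace.

\subsection{Completing the Square}
The following inequality is the core of the proof.

\begin{lemma}\label{lem:square}
For every sample, every $\lambda>0$ and every $G\in\cG$,
\[
R(\hG_\lambda)+\lambda J(\hG_\lambda)\le R(G)+\lambda J(G)+Z_\lambda\big(1+J(\hG_\lambda)\big).
\]
\end{lemma}

\begin{proof}
For $G=\sum_{k\ge1}g_ke_k$ we have
\[
R(G)+\lambda J(G)=m_{00}+\sum_{k\ge1}q_k(g_k),\qquad q_k(x)=(\gamma_k+\lambda)x^2-2m_{0k}x .
\]
Write $\hG_\lambda=\sum_{k\ge1}\hg_ke_k$ and set $\hg_0=-1$. With $H=e_k$, equation \eqref{eq:normal} reads $\lambda\hg_k=-\sum_{j\ge0}\hmm_{jk}\hg_j$. Also $\gamma_k\hg_k-m_{0k}=\sum_{j\ge0}m_{jk}\hg_j$. Therefore
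\[
q_k(\hg_k)-q_k(g_k)\le q_k(\hg_k)-\min q_k
=\frac{\big((\gamma_k+\lambda)\hg_k-m_{0k}\big)^2}{\gamma_k+\lambda}
=\frac{\big(\sum_{j\ge0}(m_{jk}-\hmm_{jk})\hg_j\big)^2}{\gamma_k+\lambda}.
\]
Apply the Cauchy--Schwarz inequality, using $\sum_{j\ge0}\hg_j^{\,2}=1+J(\hG_\lambda)$, and sum over $k$.
\end{proof}

When $Z_\lambda\le\lambda$, the lemma already says that $R(\hG_\lambda)\le R(G)+\lambda(1+J(G))$. To allow a smaller constant in the choice of $\lambda$, we use a classical property of Tikhonov regularization, proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:path}
If $0<\lambda\le\mu$, then $\lambda\|\hG_\lambda\|_\cG\le\mu\|\hG_\mu\|_\cG$.
\end{lemma}

\subsection{Oracle Inequality for $\hG_\lambda$}
The size of $Z_\lambda$ is governed by the effective dimension $\cN(\lambda)=\sum_{k\ge1}\gamma_k/(\gamma_k+\lambda)$ of \citet{Z05} and by the constants
\begin{equation}\label{eq:v}
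v_0=12\big(c^2+M^2\Tr\Gamma_F+\Tr\Gamma_\eps\big),\qquad v_k=4\alpha\gamma_k\quad(k\ge1),\qquad V=\sum_{j\ge0}v_j<\infty .
\end{equation}
Appendix~\ref{app:subg} checks that $\E\exp(\|X_j\|^2/v_j)\le2$, and Appendix~\ref{app:proofs} deduces the next bound from this by Jensen's inequality.

\begin{lemma}\label{lem:Z}
Let $\lambda>0$ and $\log2\le t\le n$. With probability at least $1-e^{-t}$,
\[
Z_\lambda\le36\,\alpha V\cN(\lambda)\,\frac tn .
\]
\end{lemma}

For $0<\lambda\le1$ we have $\cN(\lambda)\le B\lambda^{-1/r}$ with a constant $B$. If $r\le1$, this follows from $\cN(\lambda)\le\lambda^{-1}\Tr S\le\lambda^{-1}V/(4\alpha)$. If $r>1$, it follows from
\[
\cN(\lambda)\le\sum_{k\ge1}\frac1{1+\lambda k^r/b}\le\Big(\frac b\lambda\Big)^{1/r}\int_0^\infty\frac{\ud x}{1+x^r}.
\]

Now fix $A\ge1$ and $0<\delta\le\frac12$, and put
\[
t=\log(1/\delta),\qquad\tau=(t/n)^{r/(r+1)} .
\]
We bound the risk of $\hG_\lambda$ for $\tau/A\le\lambda\le A\tau$.

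\medskip\noindent\textbf{The main case $t\le n$.}
Apply Lemma~\ref{lem:Z} at the parameter $\tau/A\le1$, and note that $\tau^{-1/r}t/n=\tau$. With probability at least $1-\delta$ we obtain $Z_{\tau/A}\le C_0\tau$, where $C_0=36\alpha VBA^{1/r}$. On this event, Lemma~\ref{lem:square} and the monotonicity of $Z_\lambda$ give
\begin{equation}\label{eq:master}
R(\hG_\lambda)+(\lambda-C_0\tau)J(\hG_\lambda)\le R(G)+\lambda J(G)+C_0\tau
\qquad\text{for all }\lambda\ge\tau/A,\ G\in\cG .
\end{equation}
Take $G=G_\cG$. If $\lambda\ge C_0\tau$, we drop the second term on the left. If $\lambda<C_0\tau$, we first use \eqref{eq:master} at the parameter $\mu=2C_0\tau$. Since $R(\hG_\mu)\ge R(G_\cG)$, this yields $J(\hG_\mu)\le1+2J(G_\cG)$, and then Lemma~\ref{lem:path} gives $J(\hG_\lambda)\le(2C_0A)^2(1+2J(G_\cG))$. In both cases \eqref{eq:master} implies, for $\tau/A\le\lambda\le A\tau$,
\begin{equation}\label{eq:case1}
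R(\hG_\lambda)-R(G_\cG)\le\Big(AJ(G_\cG)+C_0+4C_0^3A^2\big(1+2J(G_\cG)\big)\Big)\tau .
\end{equation}

\medskip\noindent\textbf{The remaining case $t>n$.}
Here a crude bound suffices. Since $\E\exp(n\E_n\|U\|^2/v_0)\le2^n$, Markov's inequality gives $\E_n\|U\|^2\le2v_0t/n$ with probability at least $1-\delta$. (If $v_0=0$, then $U=0$ and this is trivial.) Comparing the objective at $\hG_\lambda$ with its value at $0$ gives $\lambda J(\hG_\lambda)\le\E_n\|U\|^2$. As $\lambda\ge1/A$, $\gamma_k\le b$ and $\E\|U\|^2\le v_0$, we get
\begin{equation}\label{eq:case2}
R(\hG_\lambda)\le2\E\|U\|^2+2bJ(\hG_\lambda)\le(2+4bA)\,v_0\,\frac tn .
\end{equation}

Finally, $\max(\tau,t/n)\le2n^{-r/(r+1)}t$ because $t\ge\frac12$. Thus \eqref{eq:case1} and \eqref{eq:case2} prove the theorem.

\begin{theorem}[Oracle Inequality]\label{thm:oracle}
Let Assumptions~\ref{as:subg}--\ref{as:decay} hold and let $A\ge1$. There is a constant $C$, depending only on $r,b,\alpha,V$ and $A$, with the following property. Let $n\ge1$, $0<\delta\le\frac12$ and $\tau=(\log(1/\delta)/n)^{r/(r+1)}$. Then with probability at least $1-\delta$, for all $\lambda\in[\tau/A,A\tau]$,
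\begin{align*}
R(\hG_\lambda)-R(G_\cG)&\le\frac C2\max\big(1,J(G_\cG)\big)\max\Big(\tau,\frac{\log(1/\delta)}n\Big)\\
&\le C\max\big(1,\|G_\cG\|_{\rm op},J(G_\cG)\big)\,n^{-\frac r{r+1}}\log(1/\delta).
\end{align*}
\end{theorem}

The second line is the inequality of \citet{S23}. As in the original proof, the constant absorbs the parameters of the assumptions and is independent of $n$, $\delta$ and the oracle. The original statement leaves the range of $\delta$ implicit. The value $\frac12$ can be replaced by any fixed $\delta_0<1$: for $\frac12<\delta\le\delta_0$, apply the theorem at level $\frac12$ and enlarge $A$ and $C$ by factors depending on $\delta_0$. Section~\ref{sec:delta} shows that no constant works uniformly as $\delta\to1$, so nothing is lost by this restriction.

\section{Examples}\label{sec:examples}

\subsection{Poisson Equation without an Oracle}
The problem $-u''=f$ on $[0,1]$ with zero boundary values has the Green's function $\min(x,y)-xy$. This function is not differentiable, so it lies outside the RKHS of a squared exponential kernel, although that RKHS is dense in $L^2$. If $\Sigma_F$ is injective and the noise is independent of the input, the infimum of $R$ over $\cG$ is therefore not attained. Inequality \eqref{eq:master} did not use an oracle and still applies. For $\log2\le\log(1/\delta)\le n$ and $\lambda=\max(1,C_0)\tau$, it gives
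\[
R(\hG_\lambda)\le\inf_{G\in\cG}\Big\{R(G)+\lambda\big(1+J(G)\big)\Big\}
\]
with probability at least $1-\delta$. For fixed $\delta$, the right side tends to $\inf_\cG R$ as $n\to\infty$. Here, as for any continuous kernel, Assumption~\ref{as:decay} holds at least with $r=1$, since the sorted eigenvalues satisfy $k\gamma_k\le\Tr S$.

\subsection{Pure Noise and the Range of $\delta$}\label{sec:delta}
Let $\DX=\DY=[0,1]$ and $K(x,y,\xi,\eta)=e^{-|x-\xi|-|y-\eta|}$. Let $L$ be the integral operator with kernel $e^{-|x-\xi|}$, which is injective and has norm at most $1$. Take $\cT^*=0$, and let $F$ and $\eps$ be independent centered Gaussians with covariance $L$. All the assumptions hold and $G_\cG=0$. For $n=1$, equation \eqref{eq:normal} is solved by
\[
\hG_\lambda=(LF_1)\otimes L\big(\ip{LF_1,F_1}L+\lambda\big)^{-1}U_1 .
\]
Hence for every $\lambda\le1$,
\[
R(\hG_\lambda)-R(0)\ge Y:=\frac{\|L^{3/2}F_1\|^2\,\|LU_1\|^2}{(1+\|F_1\|^2)^2}.
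\]
For every $d$, each factor in the numerator dominates a positive multiple of a $\chi^2_d$ variable, and so has negative moments of all orders. Thus $\E Y^{-2}<\infty$ by H\"older's inequality. For any fixed $C$, the excess risk is then at most $Ct$ with probability $O(t^2)$ as $t=\log(1/\delta)\to0$. This is eventually smaller than $1-\delta\sim t$.

\section{Conclusion}
The oracle inequality for Green's function estimation follows from completing a square in each eigencoordinate and applying Jensen's inequality to the resulting weighted sum. The kernel enters only through the finiteness of $\Tr S$ and the decay of the $\gamma_k$, and the data distribution enters only through the tails of the norms $\|X_j\|$. A natural next question is whether an equally direct argument gives the faster rates that are available when the oracle is smoother than a general element of the RKHS.

\appendix

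\section{Squared Norms of Subgaussian Functions}\label{app:subg}
Say that a random variable $Y\ge0$ has \emph{scale} $v>0$ if $\E e^{Y/v}\le2$, and scale $0$ if $Y=0$ almost surely. Any number larger than a scale is again a scale. The following computation is standard.

\begin{lemma}\label{lem:scale}
For every $j\ge0$, the variable $\|X_j\|^2$ has the scale $v_j$ defined in \eqref{eq:v}.
\end{lemma}

\begin{proof}
Scales add, whatever the dependence. Indeed, if $Y_l$ has scale $s_l>0$ and $s=\sum_ls_l<\infty$, then $\exp(\sum_lY_l/s)\le\sum_l(s_l/s)\exp(Y_l/s_l)$ by convexity.

Next, let $\xi$ be real with $\E e^{u\xi}\le e^{\sigma^2u^2/2}$ for all $u$, and let $g$ be an independent standard normal variable. If $\sigma=0$ then $\xi=0$, and otherwise
\[
\E e^{\xi^2/(4\sigma^2)}=\E e^{g\xi/(\sqrt2\sigma)}\le\E e^{g^2/4}=\sqrt2 .
\]
So $\xi^2$ has scale $4\sigma^2$. Summing over orthonormal coordinates shows that if $X\sim\subG(\Gamma)$ and $L$ is a bounded linear map, then $\|LX\|^2$ has scale $4\Tr(L\Gamma L^*)$.

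For $L=e_k^T$, Assumption~\ref{as:subg} gives $\Tr(L\Gamma_FL^*)\le\alpha\E\|LF\|^2=\alpha\gamma_k$, which settles $k\ge1$. For $j=0$, use $\|U\|^2\le3(c^2+M^2\|F\|^2+\|\eps\|^2)$ from Assumption~\ref{as:growth}. The three terms in parentheses have scales $4c^2$, $4M^2\Tr\Gamma_F$ and $4\Tr\Gamma_\eps$.
\end{proof}

\section{Proofs for the Error Analysis}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $x=\|\hG_\lambda\|_\cG$, $y=\|\hG_\mu\|_\cG$ and $H=\hG_\lambda-\hG_\mu$. Subtracting the equations \eqref{eq:normal} for $\lambda$ and $\mu$, and using the Cauchy--Schwarz inequality, we find
\[
0\ge-\E_n\|H^T(F)\|^2=\ip{\lambda\hG_\lambda-\mu\hG_\mu,H}_\cG\ge(\lambda x-\mu y)(x-y).
\]
If $\lambda x>\mu y$, then also $x>y$, and the right side would be positive.
\end{proof}

Lemma~\ref{lem:Z} concerns infinitely many sample means. Separate tail bounds for them need not hold on a common event, so we average their exponential moments before passing to a tail bound. The hyperbolic cosine is a familiar device for bounding norms of sums \citep{P94}. All we need of it is that $x\mapsto\cosh\sqrt x=\sum_{p\ge0}x^p/(2p)!$ is convex on $[0,\infty)$.

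\begin{proof}[Proof of Lemma~\ref{lem:Z}]
The terms of \eqref{eq:Z} with $v_jv_k=0$ vanish almost surely, and we discard them. If no term remains, there is nothing to prove. For a remaining pair $(j,k)$, let $\xi=\ip{X_j,X_k}/\sqrt{v_jv_k}$. Since $|\xi|\le\frac12(\|X_j\|^2/v_j+\|X_k\|^2/v_k)$, Lemma~\ref{lem:scale} and convexity give $\E e^{|\xi|}\le2$. For $|u|\le1$, the exponential series then gives
\[
\E e^{u\xi}\le1+u\E\xi+u^2\,\E\big(e^{|\xi|}-1\big)\le e^{u\E\xi+u^2}.
\]
The variable $T_{jk}=n(\hmm_{jk}-m_{jk})/\sqrt{v_jv_k}$ is a sum of $n$ independent copies of $\xi-\E\xi$. Taking $u=\pm\sqrt{t/n}$, we obtain
\[
\E\cosh\big(\sqrt{t/n}\;T_{jk}\big)\le e^t .
\]
Put $w_{jk}=v_jv_k/(\gamma_k+\lambda)$ and $W=\sum_{k\ge1}\sum_{j\ge0}w_{jk}=4\alpha V\cN(\lambda)$. Then
\[
\frac{ntZ_\lambda}W=\sum_{j,k}\frac{w_{jk}}W\cdot\frac tn\,T_{jk}^2
\]
is a convex combination, so Jensen's inequality gives $\E\cosh\sqrt{ntZ_\lambda/W}\le e^t$. By Markov's inequality and $t\ge\log2$,
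\[
\mathbb P\big(Z_\lambda>9Wt/n\big)\le\frac{e^t}{\cosh3t}\le2e^{-2t}\le e^{-t}.\qedhere
\]
\end{proof}

\end{document}
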